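\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Aconv}{\mathtt{A}_{\mathrm{conv}}}
\newcommand{\Adesc}{\mathtt{A}_{\mathrm{desc}}}
\newcommand{\Aerr}{\mathtt{A}_{\mathrm{err}}}

\title{The Price of Convergence in Learning-to-Optimize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned optimization algorithm should be fast, and its iterates should converge to a critical point. We prove that these goals can exclude each other, whatever the design of the algorithm, and we determine the best rate that is compatible with convergence. For coercive losses on $\R^d$, $d\ge3$, with smoothness of order $r>1$, this rate is $t^{-r/(d-1)}$ for the gradient norm after $t$ oracle calls. We construct a distribution of losses on which one algorithm is as fast as one pleases, while every algorithm, learned or not, almost surely either fails to converge or fails to beat this rate. A universal safeguard attains the rate. In particular, for losses with Lipschitz gradient, convergence is compatible with the guarantee $O(t^{-1/2})$ of gradient descent in dimension five, and in no higher dimension. For non-smooth losses, the curse of dimensionality persists under the Kurdyka--\L ojasiewicz inequality: with exponent $\alpha$, the best rate for the loss is $t^{-1/(\alpha(d-1))}$, up to logarithmic factors.
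\end{abstract}

\section{Introduction}

In learning-to-optimize, an algorithm is trained on problems from some distribution in order to solve further problems of the same kind quickly. Before relying on it, one would like to have the classical guarantee that its iterates converge to a critical point. The usual way to obtain this guarantee is a safeguard, which restricts the update and may slow it down. \citet{SO} proposed an alternative. They leave the update free and bound the probability that its trajectory satisfies the descent conditions of \citet{ABS}, which imply convergence if the loss is a Kurdyka--\L ojasiewicz (KL) function. Both approaches aim at a positive answer to the same question:
\begin{center}
Can a fast algorithm be made convergent without making it slow?
\end{center}
The known examples of non-convergence do not answer it. They defeat a given method, such as gradient descent, and leave open that a better method converges at the same speed. This possibility is especially relevant here, because a learned algorithm can adapt to the very distribution that is meant to defeat it. A negative answer therefore has to hold for all algorithms at once, including those that know the distribution.

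We give such an answer, and it is sharp. For smooth losses without further structure, it reads as follows:
\begin{center}
Making the gradient small along a convergent sequence in $\R^d$\\ is as hard as global optimization in $\R^{d-1}$.
\end{center}
For example, if the gradient is Lipschitz continuous, gradient descent finds an $\eps$-critical point with $O(\eps^{-2})$ oracle calls in every dimension. Once the iterates are required to converge, the optimal exponent is $(d-1)/2$. For losses that are both smooth and KL, gradient descent converges and no such price is paid. We show that smoothness cannot be dropped either: for Lipschitz continuous KL losses, the exponent again grows linearly with $d$. In both cases, our hard distributions admit an arbitrarily fast algorithm, so the slowdown is caused by the requirement of convergence alone.

\section{Related Work}

Our results connect guarantees for learned algorithms with the theory of single-point convergence and with oracle complexity in the sense of \citet{NY}.

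\paragraph{Guarantees for Learned Algorithms.}
\citet{MMC} restrict the learned update to descent directions, and \citet{HCWY} fall back on a classical method when a test fails. \citet{SO} argue that such restrictions cost performance, and replace them by a PAC-Bayesian bound on the probability of convergence. The cost of some specific restrictions is known, for example that of using only predetermined step-sizes \citep{MC,YL}. We restrict only the outcome, namely that the iterates converge. To our knowledge, the oracle complexity of this requirement has not been determined before.

\paragraph{Single-Point Convergence.}
Descent methods converge on analytic functions \citep{AMA} and, more generally, on KL functions \citep{ABS}, provided that they stay bounded. \citet{LS} treat the subgradient method on definable functions. Counterexamples are known for the gradient flow and for gradient descent \citep{PdM,AMA}, for several methods of convex optimization \citep{BP}, and for the subgradient method, even under the KL inequality \citep{RZ}. Each of them concerns a particular dynamics.

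\paragraph{The Complexity of Finding Critical Points.}
Without the requirement of convergence, the dimension-free complexity for Lipschitz gradients is $\Theta(\eps^{-2})$ \citep{CDHS}. Fixed dimension is studied by \citet{Vav}, \citet{BM}, and \citet{HZ}. The last work gives a trapping method with $O(\eps^{-(d-1)/2})$ calls on a cube. These results concern one accuracy at a time and do not relate the outputs for different accuracies. For Lipschitz functions, \citet{KS} show that getting near an approximately critical point takes exponentially many calls.

We borrow three ideas from this literature. Lemma~\ref{lem:trap} adapts the parallel traps of \citet{HZ} to general smoothness. Hiding a minimizer at the end of a random path, as in Lemma~\ref{lem:hide}, goes back to \citet{Ald}. The narrow cone of descent in Appendix~\ref{app:kl} follows \citet{KS}. In addition, placing hard instances at widely separated scales is a standard way to obtain asymptotic lower bounds in learning theory \citep{AL}.

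\section{Contributions}

\begin{itemize}
\item We construct a distribution of smooth losses on which convergence forces a slow rate on every algorithm with local access to the loss, almost surely, although a non-convergent algorithm is arbitrarily fast (Theorem~\ref{thm:lower}). Every critical point of these losses is a global minimizer.
\item We give a matching safeguard. It makes any algorithm converge on every smooth coercive loss, without the KL inequality, and preserves its gradient norms down to the optimal threshold (Theorem~\ref{thm:upper}).
\item We determine the corresponding exponent for non-smooth KL losses (Theorem~\ref{thm:kl}).
\item We deduce two limits of the approach through descent conditions. Without the KL inequality, these conditions can imply non-convergence almost surely. Without smoothness, they can have probability zero for every learned algorithm (Corollary~\ref{cor:abs}).
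\end{itemize}

\section{Simplified Key Idea}\label{sec:idea}

Write $x=(u,y)\in\R\times\R^{d-1}$. Take nested balls $B_1\supset B_2\supset\dots$ in $\R^{d-1}$, each placed at random in the previous one, and numbers $\eps_1\gg\eps_2\gg\dots$. Let $\chi_k$ be a smoothed indicator of the complement of $B_k$, and consider
\[
 f(u,y)=\sum_{k\ge1}\eps_k\,\chi_k(y)\,\bigl(u-(-1)^k\bigr)^2 .
\]
Suppose that an algorithm has found $B_{k-1}$, but not $B_k$. It has two ways of pushing the loss and the gradient far below $\eps_k$. It can move to $u=(-1)^k$, which needs no search. Or it can find $B_k$. Smoothness of order $r$ allows this ball to have radius about $\eps_k^{1/r}$, so the search takes about $\eps_k^{-(d-1)/r}$ calls. A convergent sequence cannot take the first option for both parities of $k$ forever. Hence it pays for the search infinitely often.

This function is not yet a valid example, because it has critical points outside $B_k$, where an algorithm could simply stop. We remove them by a very gentle slope that leads into $B_k$. The slope must not reveal where $B_k$ is, so it runs through a thin random channel that can be explored only one segment per call.

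The safeguard exploits the converse observation. Take a cube that contains a global minimizer. If there is none on its boundary, the boundary eventually traps a descent procedure. If there is one, then a search in dimension $d-1$ finds nearly optimal points. In both cases we obtain approximately critical points close to the cube, and it remains to select a shrinking sequence of such cubes.

\section{Notation}

We write $|\cdot|$ for the Euclidean norm and $B(x,\rho)$ for the closed ball, and we abbreviate $m:=d-1$. The limiting subdifferential is denoted by $\partial f$; see \citet{RW}. For $r\ge1$ and $p:=\lceil r\rceil-1$, the norm $\|f\|_r$ is the sum of the supremum norms of all partial derivatives of order at most $p$ and of the $(r-p)$-H\"older constants of those of order $p$. Thus $r=2$ corresponds to a Lipschitz gradient. The letters $C,C'$ denote constants that depend only on $d$ and $r$ and may change from line to line.

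\section{Problem Setup}

A \emph{random loss} is a function $f=\ell(\cdot,\theta)$ on $\R^d$ with a random parameter $\theta$. We consider two classes of losses.

\begin{definition}
For $r>1$, the class $\mathcal F_r$ consists of all coercive $f:\R^d\to\R$ for which $\|f\|_r$ is finite on every ball. For $\alpha\in(0,1)$, the class $\mathcal K_\alpha(L,\mu)$ consists of all coercive $L$-Lipschitz functions that satisfy
\begin{equation}\label{eq:kl}
 \dist(0,\partial f(x))\ge\mu\min\{1,(f(x)-\min f)^\alpha\}\qquad\text{for all }x\in\R^d .
\end{equation}
\end{definition}

Here $\mu>0$, so the members of $\mathcal K_\alpha(L,\mu)$ are KL functions with exponent $\alpha$.

An \emph{oracle} is a measurable function of $(\theta,x)$. It is \emph{local} if its answer at $x$ is the same for any two losses that agree in a neighborhood of $x$. For example, it may return all derivatives that exist at $x$. A \emph{first-order oracle} returns $f(x)$ and one element of $\partial f(x)$.

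\begin{definition}
An \emph{algorithm} has a random seed $\xi$, independent of $\theta$. For $t=1,2,\dots$, it calls the oracle at a point that is a measurable function of $\xi$ and the first $t-1$ answers. Then it outputs an \emph{iterate} $x_t$, which is a measurable function of $\xi$ and the first $t$ answers. The event that $(x_t)$ converges is denoted by $\Aconv$.
\end{definition}

\begin{remark}
The algorithm may depend on the distribution of $f$, and the seed may contain a training set. Memory and computation are unlimited, and the query points need not converge. The only restriction is that the test instance is accessed through the oracle. This covers the architectures used by \citet{SO}. Their abstract model also permits reading $\theta$ directly, in which case an unrestricted update could return a minimizer at once.
\end{remark}

For a method with trajectory $(x^{(i)})$, the \emph{sufficient-descent} and \emph{relative-error} conditions of \citet{ABS} require constants $a,b>0$ such that, for all $i$,
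\[
 f(x^{(i+1)})+a|x^{(i+1)}-x^{(i)}|^2\le f(x^{(i)}),\qquad
 \dist(0,\partial f(x^{(i+1)}))\le b|x^{(i+1)}-x^{(i)}| .
\]
We denote these events by $\Adesc$ and $\Aerr$. If an iteration takes several oracle calls, $x_t$ is the latest point of the trajectory.

Finally, we use the following elementary fact. Let $S$ be an $m$-dimensional box with sides at most $s$, on which $\|f\|_r\le L$. Divide it into $\nu^m$ congruent boxes, and interpolate $f$ on each of them by a tensor-product polynomial of degree $\lceil r\rceil$ at equispaced nodes, including the endpoints. This \emph{interpolant $\hat f$ of resolution $\nu$} is continuous, uses at most $C\nu^m$ values, and satisfies
\begin{equation}\label{eq:interp}
 \sup_S|f-\hat f|\le CL(s/\nu)^r .
\end{equation}
Indeed, interpolation is bounded in the supremum norm and reproduces the Taylor polynomial. For $r=1$, one may take $L$ to be the Lipschitz constant.

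\section{Theoretical Results}

We first state two lemmas, one for each direction. Then we treat smooth losses and non-smooth KL losses, and draw the consequences.

\subsection{Hiding and trapping}

The first lemma provides the slope from Section~\ref{sec:idea}, which leads into a small ball without revealing it.

\begin{lemma}\label{lem:hide}
Let $m\ge2$. There is $c_m>0$ with the following property. Let $n,N\in\N$ and $w:=c_mN^{-1/m}$. Then there is a set $\Gamma\subset\R^m$ of $N$ points such that the balls of radius $2w$ around them are disjoint subsets of $B(0,1/2)$. Further, there is a random pair $(\gamma,\psi)\in\Gamma\times C^\infty(\R^m,[0,1])$, defined on a finite probability space, such that:
\begin{itemize}
\item[(i)] $\psi=0$ on $B(\gamma,w/2)$, and $\nabla\psi\ne0$ on $B(0,1)\setminus B(\gamma,w/2)$.
\item[(ii)] On $B(\gamma,w)$, $\psi$ is a non-decreasing function of $|y-\gamma|$. For $|y|\ge1$, it is a non-decreasing function of $|y|$, and it equals $1$ for $|y|\ge2$.
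\item[(iii)] Let $y_1,\dots,y_n$ be chosen successively, each as a function of answers received at the previous points. Suppose that two outcomes give the same answer at $y$ whenever their functions $\psi$ agree near $y$ and $y\notin B(\gamma,w)$ holds for both. Then
\[
 \prob\{y_s\in B(\gamma,w)\text{ for some }s\le n\}\le 2n/N .
\]
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hide}. We drag the minimizer of a radial function along a random polygon by a diffeomorphism, which cannot create critical points.
\end{proof}

The second lemma concerns the following procedure \textsc{Trap}. Its input consists of a cube $R_0$ with side $s$, a point $p_0\in R_0$, a number $\eps>0$, weights $\omega_0,\dots,\omega_{J-1}>0$ with sum at most $1$, and resolutions $\nu_0,\dots,\nu_{J-1}$. Put $\eta_i:=\eps(1+\sum_{j<i}\omega_j)$. For $i=0,\dots,J-1$, do the following:
\begin{itemize}
\item[1)] Take a longest edge of the box $R_i$. Its length is $s_i=(2/3)^{\lfloor i/d\rfloor}s$. Let $S_i$ be the union of the two cross-sections of $R_i$ that cut this edge into thirds, and interpolate $f$ on them with resolution $\nu_i$.
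\item[2)] Let $q$ minimize $\hat f+\eta_i|\cdot-p_i|$ over $S_i$. Put $p_{i+1}:=q$ if $f(q)+\eta_i|q-p_i|<f(p_i)$, and $p_{i+1}:=p_i$ otherwise.
\item[3)] Obtain the closed box $R_{i+1}$ by removing from $R_i$ the outer third that is farther from $p_{i+1}$.
\end{itemize}
The output is $p_J\in R_0$, and the number of calls is at most $C\sum_i\nu_i^m$.

\begin{lemma}\label{lem:trap}
Let $f$ be locally Lipschitz. Suppose that $p_0$ is an interior point of $R_0$, that
\begin{equation}\label{eq:bdry}
 f(y)+\eps|y-p_0|\ge f(p_0)\qquad\text{for all }y\in\partial R_0,
\end{equation}
and that $|f-\hat f|\le\omega_i\eps s_i/12$ on $S_i$ for every $i$. Then there is a point $z$ with $|z-p_J|\le\sqrt d\,s_J$ and $\dist(0,\partial f(z))\le3\eps$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:trap}.
\end{proof}

\subsection{Smooth losses}

In our main theorem, one should think of $\delta_t$ as decreasing very slowly and of $b_t$ as decreasing very fast.

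\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $r>1$, and let $(\delta_t)$ and $(b_t)$ be positive sequences that decrease to zero. There is a random loss $f\in\mathcal F_r$ with $\min f=0$, all of whose critical points are global minimizers, such that:
\begin{itemize}
\item[(i)] A deterministic algorithm that uses only values of $f$ satisfies $f(x_t)\le b_t$ and $|\nabla f(x_t)|\le b_t$ for all $t$ and all outcomes.
\item[(ii)] For every local oracle and every algorithm, almost surely on $\Aconv$,
\[
 \limsup_{t\to\infty}\ \frac{\min_{s\le t}\min\{f(x_s),|\nabla f(x_s)|\}}{\delta_t\,t^{-r/(d-1)}}=\infty .
\]
\end{itemize}
If $r\ge2$, then $\nabla f$ is globally Lipschitz, with a constant that is not random.
\end{theorem}

\begin{proof}
\emph{Step 1: Construction.} Fix smooth functions $V,\chi,\varphi\ge0$ as follows. The function $V$ vanishes on $[0,1]$, has $V'>0$ on $(1,\infty)$ and $V'\ge1$ on $[2,\infty)$, and equals $s^2$ for large $s$. The function $\chi$ is non-decreasing, vanishes on $[0,3/2]$, and equals $1$ on $[2,\infty)$. The function $\varphi$ is even, non-decreasing in $|s|$, equal to $s^2$ for $|s|\le3$, and constant for $|s|\ge4$.

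We will choose integers $t_1<t_2<\dots$ and numbers $\beta_k>0$. Apply Lemma~\ref{lem:hide} with $n=2t_k$ and $N=N_k:=2^{k+2}t_k$, independently for each $k\ge1$, to obtain $w_k$, $\Gamma_k$, and $(\gamma_k,\tilde\psi_k)$. We call this random pair \emph{level $k$}. Starting from $c_0:=0$ and $\rho_0:=1$, put
\begin{gather*}
 c_k:=c_{k-1}+\rho_{k-1}\gamma_k,\qquad \rho_k:=\rho_{k-1}w_k/2,\qquad \eps_k:=2^{-k}\rho_k^r,\\
 \chi_k(y):=\chi\Bigl(\frac{|y-c_k|}{\rho_k}\Bigr),\qquad
 \psi_k(y):=\tilde\psi_k\Bigl(\frac{y-c_{k-1}}{\rho_{k-1}}\Bigr).
\end{gather*}
Then $B(c_k,2\rho_k)\subset B(c_{k-1},\rho_{k-1}/2)$, and these balls shrink to a point $y^*$. For $(u,y)\in\R\times\R^m$, define
\begin{equation}\label{eq:f}
 f(u,y):=V(|u|)+V(|y|)+\sum_{k\ge1}\Bigl(\eps_k\chi_k(y)\,\varphi\bigl(u-(-1)^k\bigr)+\beta_k\psi_k(y)\Bigr).
\end{equation}
Put $F_k(y):=V(|y|)+\sum_{j\le k}\beta_j\psi_j(y)$. Let $g_k$ be the infimum of $|\nabla F_k(y)|$ over all outcomes and all $y$ with $|y-c_k|\ge\frac32\rho_k$. It depends only on the parameters of the first $k$ levels, and Step~2 shows that it is positive for any choice of them.

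The parameters are chosen in the order $t_1,\beta_1,t_2,\beta_2,\dots$, with $\beta_0:=1$. We have $\eps_k=\kappa_kt_k^{-r/m}$, where $\kappa_k>0$ does not depend on $t_k$. So we can take $t_k$ large enough that
\begin{equation}\label{eq:tk}
 \eps_k\le\min\{g_{k-1},\beta_{k-1}/16\},\qquad \eps_k\ge k\,\delta_{t_k}t_k^{-r/m}.
\end{equation}
With $T_k:=N_1+\dots+N_k$, we then take $\beta_k\le\eps_k$ so small that, for all outcomes,
\begin{equation}\label{eq:bk}
 \beta_k\|\psi_k\|_r\le2^{-k},\qquad \beta_k\bigl(2+\sup|\nabla\psi_k|\bigr)\le b_{T_k}.
\end{equation}
In particular,
\begin{equation}\label{eq:tail}
 \sum_{j>k}\beta_j\le\sum_{j>k}\eps_j\le\beta_k/15\le\eps_k/15 .
\end{equation}
The $k$-th summand in \eqref{eq:f} has norm at most $C\eps_k\rho_k^{-r}+2^{-k}\le C'2^{-k}$. Hence the series converges in $\|\cdot\|_r$ on $\R^d$, uniformly over the outcomes. This shows $f\in\mathcal F_r$ and the claim for $r\ge2$.

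\emph{Step 2: Critical points.} Let $y\ne y^*$, and let $k\ge0$ be the least index with $|y-c_k|>\rho_k$. Consider the gradients at $y$ of $V(|\cdot|)$ and of all $\chi_j$ and $\psi_j$. There are three cases.
\begin{itemize}
\item If $k=0$, only those of $V(|\cdot|)$ and $\psi_1$ can be non-zero. Both are non-negative multiples of $y$, and the first is non-zero.
\item If $k\ge1$ and $|y-c_k|<2\rho_k$, only those of $\psi_k$, $\chi_k$, and $\psi_{k+1}$ can be non-zero. All are non-negative multiples of $y-c_k$, and the first is non-zero.
\item If $k\ge1$ and $|y-c_k|\ge2\rho_k$, exactly one is non-zero, namely that of $\psi_k$.
\end{itemize}
So these gradients never cancel. Consequently, for every $k\ge0$, we have $|\nabla_yf|\ge|\nabla F_k|$, and $\nabla F_k\ne0$ outside $B(c_k,\rho_k)$. Since $F_k$ has finitely many outcomes and $|\nabla F_k(y)|\ge1$ for $|y|\ge2$, compactness gives $g_k>0$. Finally, $f(u,y^*)=V(|u|)$. Hence both the critical set and the zero set of $f$ equal $[-1,1]\times\{y^*\}$.

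\emph{Step 3: The two options.} We claim that
\begin{equation}\label{eq:two}
 |y-c_k|\ge2\rho_k\ \text{ and }\ |u-(-1)^k|\ge\tfrac12
 \quad\Longrightarrow\quad \min\{f(u,y),|\nabla f(u,y)|\}\ge\eps_k/4 .
\end{equation}
The bound on $f$ follows from the $k$-th summand. If $|y-c_{k-1}|\ge\frac32\rho_{k-1}$, then $|\nabla_yf|\ge g_{k-1}\ge\eps_k$. Otherwise, $\chi_j(y)=0$ for $j<k$ and $\chi_j(y)=1$ for $j\ge k$, so that
\[
 \partial_uf(u,y)=\operatorname{sign}(u)V'(|u|)+\sum_{j\ge k}\eps_j\varphi'\bigl(u-(-1)^j\bigr).
\]
For $|u|\le1$, this has absolute value at least $\eps_k-4\sum_{j>k}\eps_j\ge\eps_k/2$. For $|u|>1$, no two terms have opposite signs. The term $j=k$ contributes at least $\eps_k$ if $|u|\le2$, and $V'$ contributes at least $1\ge\eps_k$ otherwise. This proves \eqref{eq:two}.

\emph{Step 4: Proof of (ii).} Fix $k$, and condition on the seed and on all levels other than $k$. Outside $B(c_k,2\rho_k)$, we have $\chi_j=1$ for $j\ge k$ and $\psi_j=1$ for $j>k$. There, the loss depends on level $k$ only through $\psi_k$. Hence Lemma~\ref{lem:hide}(iii) applies, after rescaling, to the $y$-components of the first $t_k$ query points and the first $t_k$ iterates. The probability that one of them lies in $B(c_k,2\rho_k)$ is at most $4t_k/N_k=2^{-k}$. Write $x_s=(u_s,y_s)$. By the Borel--Cantelli lemma, almost surely,
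\begin{equation}\label{eq:miss}
 |y_s-c_k|>2\rho_k\qquad\text{for all sufficiently large $k$ and all }s\le t_k .
\end{equation}
In particular, no $y_s$ equals $y^*$, so that $f(x_s)$ and $|\nabla f(x_s)|$ are positive.

Suppose in addition that $u_s$ converges. Its limit has distance at least $1$ from one of the points $\pm1$. Thus there are a parity and an index $s_0$ such that $|u_s-(-1)^k|\ge\frac12$ for all $s\ge s_0$ and all $k$ of this parity. For large $k$ of this parity, \eqref{eq:two} and \eqref{eq:miss} give
\[
 \min_{s\le t_k}\min\{f(x_s),|\nabla f(x_s)|\}\ge\eps_k/4\ge\tfrac k4\,\delta_{t_k}t_k^{-r/m}.
\]
Here the finitely many $s<s_0$ are covered because $\eps_k\to0$. This proves (ii).

\emph{Step 5: Proof of (i).} The algorithm works in phases, and it knows $c_{k-1}$ in phase $k$. It evaluates $f$ at the $N_k$ points $(-(-1)^k,\,c_{k-1}+\rho_{k-1}\gamma)$ with $\gamma\in\Gamma_k$. The value is at least $4\eps_k$ for $\gamma\ne\gamma_k$. By \eqref{eq:tail}, it is at most $\eps_k/3$ for $\gamma=\gamma_k$. So $c_k$ is known at time $T_k$.

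Throughout the phase, the iterate is $((-1)^k,\,c_{k-1}+\rho_{k-1}e)$, where $e$ is a fixed unit vector. At this point, the terms with $V$, the summands with $j<k$, and the term with $\eps_k$ vanish together with their gradients. The summands with $j>k$ are locally constant in $y$. By \eqref{eq:tail}, both $f$ and $|\nabla f|$ are at most $\beta_k(2+\sup|\nabla\psi_k|)$. By \eqref{eq:bk}, this is at most $b_{T_k}\le b_t$.
\end{proof}

\begin{remark}\label{rem:param}
The parameter $\theta$ ranges over a countable product of finite sets, which we may identify with a compact subset of $\R$. Both $\ell$ and $\nabla_x\ell$ are jointly continuous. With $\ell:=+\infty$ for all other parameters, the family satisfies every assumption that \citet{SO} make on the loss, except for the KL property.
\end{remark}

The next theorem shows that the factor $\delta_t$ cannot be removed.

\begin{theorem}\label{thm:upper}
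Let $d\ge2$, $r>1$, and $c>0$, and consider any algorithm with iterates $(\tilde x_t)$. There is a safeguarded version, which makes deterministic first-order calls in addition, whose iterates satisfy the following for every $f\in\mathcal F_r$:
\begin{itemize}
\item[(i)] $|\nabla f(x_t)|\le\max\{|\nabla f(\tilde x_{\lceil t/2\rceil})|,\ c\,t^{-r/(d-1)}\}$ for all $t$.
\item[(ii)] $(x_t)$ converges to a global minimizer of $f$, and $|\nabla f(x_t)|=o(t^{-r/(d-1)})$.
\end{itemize}
The safeguard depends only on $d$, $r$, and $c$.
\end{theorem}

\begin{proof}
\emph{Step 1: The safeguard.} The given algorithm makes the odd-numbered calls. The even-numbered calls are grouped into epochs. Fix an enumeration of the closed dyadic cubes, put $\lambda:=(2/3)^{(r-1)/(d(r+1))}<1$, and let $C_0$ be a constant that is specified below. Epoch $n$ has two parts.

First, evaluate $f$ on the grid $G_n:=(\frac1n\mathbb Z)^d\cap[-n,n]^d$. Let $M_n$ be the set of grid points with $f\le\min_{G_n}f+n^{-1/2}$. Let $Q^n_0$ be the first dyadic cube of side $1$ that meets $M_n$. For $j=1,\dots,n$, let $Q^n_j$ be the first dyadic subcube of $Q^n_{j-1}$ of side $2^{-j}$ that meets $M_n$.

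Second, for each $j=1,\dots,n$, run \textsc{Trap} twice with the parameters
\[
 \eps:=\frac{c}{4j}\,(C_02^{nm})^{-r/m},\quad J:=n^2,\quad \omega_i:=(1-\lambda)\lambda^i,\quad
 \nu_i:=\lceil\nu\lambda^i\rceil,\quad\text{where }\nu:=\lceil2^n/j^2\rceil .
\]
The first run uses $R_0=Q^n_j$ and starts at the best grid point in this cube. The second run uses the concentric cube $R_0=3Q^n_j$. It starts at a minimizer of the interpolant of resolution $\nu$ on the faces of $Q^n_j$. A run is \emph{successful} if its output has gradient norm at most $4\eps$.

If the last completed epoch had a successful run, $x_t$ is the output of one with the largest $j$. Otherwise, $x_t:=\tilde x_{\lceil t/2\rceil}$.

Epoch $n$ takes at most $(2n^2+1)^d+C\sum_{j\le n}(2^{nm}j^{-2m}+n^2)\le C'2^{nm}$ calls, whatever $\eps$ is. So we can fix $C_0$ such that epoch $n+1$ ends by time $C_02^{nm}$. Whenever $x_t$ comes from a successful run with index $j$, it follows that
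\begin{equation}\label{eq:succ}
 |\nabla f(x_t)|\le(c/j)\,t^{-r/m}.
\end{equation}
This proves (i).

\emph{Step 2: The cubes stabilize.} Since $f$ is locally Lipschitz, a fixed dyadic cube that contains a global minimizer contains a grid point with $f\le\min f+O(1/n)$. So it meets $M_n$ for all large $n$. A fixed cube without a global minimizer misses $M_n$ for all large $n$. By induction on $j$, the cube $Q^n_j$ is therefore eventually equal to a cube $Q_j$ that contains a global minimizer. The $Q_j$ are nested and shrink to a global minimizer $x^*$.

\emph{Step 3: Every large index eventually succeeds.} Let $L$ be the norm $\|f\|_r$ on $3Q_0$. Fix $j$, and let $n$ be so large that $Q^n_j=Q_j$. In both runs, the choice of $\lambda$ gives
\[
 s_i^{r-1}\le C2^{-j(r-1)}\lambda^{i(r+1)},\qquad \omega_i\nu_i^r\ge(1-\lambda)\nu^r\lambda^{i(r+1)} .
\]
By \eqref{eq:interp}, the accuracy required in Lemma~\ref{lem:trap} is thus attained if
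\begin{equation}\label{eq:acc}
 \eps\nu^r\ge C'L\,2^{-j(r-1)} .
\end{equation}
For $C'$ large enough, \eqref{eq:acc} also bounds the interpolation error on $\partial Q_j$ by $\eps2^{-j-1}$. We have $\eps\nu^r\ge\frac c4C_0^{-r/m}j^{-1-2r}$. Hence \eqref{eq:acc} holds for all $j\ge j_0$, where $j_0$ does not depend on $n$.

Let $j\ge j_0$. If $\partial Q_j$ contains no global minimizer, then, for large $n$, the best grid point in $Q_j$ has a smaller value than every point of $\partial Q_j$. It is then an interior point, and \eqref{eq:bdry} holds for the first run. If $\partial Q_j$ contains a global minimizer, the second run starts at a point with $f(p_0)\le\min f+\eps2^{-j}$. This point has distance at least $2^{-j}$ from the boundary of $3Q_j$, so \eqref{eq:bdry} holds for the second run. In either case, Lemma~\ref{lem:trap} gives
\[
 |\nabla f(p_J)|\le3\eps+CL\,(2/3)^{\min\{1,r-1\}n^2/d}\le4\eps
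\]
for large $n$, and the run is successful.

So, for every $j\ge j_0$ and all large $t$, the iterate $x_t$ comes from a successful run with index at least $j$. It therefore lies in $3Q_j$ and satisfies \eqref{eq:succ}. Letting $j\to\infty$ proves (ii).
\end{proof}

\subsection{Non-smooth Kurdyka--\L ojasiewicz losses}

For non-smooth losses, we measure performance by the value of the loss.

\begin{theorem}\label{thm:kl}
Let $d\ge2$ and $\alpha\in(0,1)$, and let $(\delta_t)$ and $(b_t)$ be positive sequences that decrease to zero. There are a random loss $f\in\mathcal K_\alpha(1,1/6)$ with $\min f=0$ and a first-order oracle such that:
\begin{itemize}
\item[(i)] A deterministic algorithm that uses only values of $f$ satisfies $f(x_t)\le b_t$ for all $t$ and all outcomes.
\item[(ii)] For every algorithm that uses this oracle, almost surely on $\Aconv$,
\[
 \limsup_{t\to\infty}\ \frac{\min_{s\le t}f(x_s)}{\delta_t\,t^{-1/(\alpha(d-1))}}=\infty .
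\]
\end{itemize}
Conversely, given $L,\mu,\Delta>0$, there is a deterministic algorithm that uses only values and has the following property. For every $f\in\mathcal K_\alpha(L,\mu)$ with $f(0)-\min f\le\Delta$, its iterates converge to a global minimizer, and
\[
 f(x_t)-\min f=O\Bigl(\bigl((\log t)^d/t\bigr)^{1/(\alpha(d-1))}\Bigr).
\]
\end{theorem}

\begin{proof}
Parts (i) and (ii) are proved in Appendix~\ref{app:kl}. For the converse, put $\Delta_n:=2^{-n}\Delta$. Epoch $n\ge0$ starts at a point $p$ with $f(p)-\min f\le\Delta_n$, which is also the iterate throughout the epoch. Initially, $p=0$.

Put $\eps:=\frac\mu4\min\{1,\Delta_{n+2}^\alpha\}$. Run \textsc{Trap} from $p$ on the cube with center $p$ and side $2\Delta_n/\eps$, for which \eqref{eq:bdry} holds. Take $J=O(n+1)$ such that $L\sqrt d\,s_J\le\Delta_{n+2}$, and take $\omega_i:=1/J$ and $\nu_i:=\lceil CLJ/\eps\rceil$. By \eqref{eq:interp} with $r=1$, Lemma~\ref{lem:trap} applies. By \eqref{eq:kl}, its point $z$ satisfies $f(z)-\min f\le\Delta_{n+2}$. Hence $f(p_J)-\min f\le\Delta_{n+1}$, and the next epoch starts at $p_J$.

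The displacement in epoch $n$ is $O(2^{-n(1-\alpha)})$, which is summable, so the iterates converge. The cost of the epoch is $O((n+1)^d2^{n\alpha m})$ and at least a constant multiple of $2^{n\alpha m}$. For a time $t$ in epoch $n\ge1$, we thus have $n=O(\log t)$ and $t=O(n^d2^{n\alpha m})$. This gives the rate.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:threshold}
Let $d\ge3$, $r>1$, and $a>0$. The following statements are equivalent:
\begin{itemize}
\item[(i)] Some algorithm with a local oracle has, for every $f\in\mathcal F_r$ and with positive probability, convergent iterates with $\min_{s\le t}|\nabla f(x_s)|=O(t^{-a})$.
\item[(ii)] $a\le r/(d-1)$.
\end{itemize}
In particular, for $r=2$, the rate $O(t^{-1/2})$ is compatible with convergence if and only if $d\le5$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} shows that (ii) implies (i). If $a>r/m$, apply Theorem~\ref{thm:lower} with $\delta_t:=t^{r/m-a}$. The event in (i) has probability zero for the resulting random loss. By Fubini's theorem, it has probability zero for almost every fixed outcome.
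\end{proof}

\begin{corollary}\label{cor:abs}
Consider methods that make a bounded number of oracle calls per iteration.
\begin{itemize}
\item[(i)] For $d\ge6$, there is a random coercive loss with Lipschitz gradient such that every method with a local oracle has $\prob\{\Adesc\cap\Aerr\cap\Aconv\}=0$.
\item[(ii)] For $d\ge2$, there are a random loss in $\mathcal K_{1/2}(1,1/6)$ and a first-order oracle such that every method has $\prob\{\Adesc\cap\Aerr\}=0$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $\delta_t:=1/\log(t+1)$. On $\Adesc\cap\Aerr$, we have
\[
 f(x^{(i)})-f(x^{(i+1)})\ge ab^{-2}\dist(0,\partial f(x^{(i+1)}))^2 .
\]
In the smooth case, summation gives $\min_{s\le t}|\nabla f(x_s)|=O(t^{-1/2})$. Since $2/m<1/2$, Theorem~\ref{thm:lower} with $r=2$ excludes convergence almost surely. In the non-smooth case, \eqref{eq:kl} with $\alpha=1/2$ shows that $f(x^{(i)})$ tends to zero geometrically. By sufficient descent, the steps are then summable and the iterates converge. By Theorem~\ref{thm:kl}(ii), this has probability zero.
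\end{proof}

\begin{remark}
For coercive continuous KL losses, $\Adesc\cap\Aerr$ is contained in $\Aconv$ \citep[Theorem~2.9]{ABS}, and the bound of \citet{SO} rests on this inclusion. In (i), gradient descent with a small constant step-size satisfies both conditions surely, yet the two events are almost surely disjoint for every method. In (ii), the inclusion holds and convergent algorithms exist, but no amount of training gives the conditions a positive probability.
\end{remark}

\section{Conclusion}

We determined the best rate that is compatible with convergence of the iterates, both for smooth losses and for non-smooth KL losses. In both cases it deteriorates with the dimension, even on distributions that admit arbitrarily fast algorithms. Hence the slowdown that is attributed to safeguards cannot be removed in general by a better architecture or by more training data.

The results have four limitations. First, they are asymptotic, and the lower bounds hold along a sparse sequence of times. Second, the hard losses have infinitely many scales and are not definable, so they say nothing about semi-algebraic problems. Third, our safeguard identifies the optimal exponent, but it uses global searches and is not meant for practical use. Lastly, the smooth lower bound needs $d\ge3$, and we match it only for the gradient norm, while the non-smooth lower bound is proved for one particular selection of subgradients and is sharp only up to logarithmic factors.

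\appendix

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

\begin{proof}
If $c_m$ is small enough, a subset of a cubic grid provides $\Gamma$. Since $m\ge2$, we can choose a set $Z$ of $K:=2nN$ points on the sphere of radius $3/4$ around the origin. Take $0<\varrho\le\min\{w,1/8\}$ such that the balls $B(z,\varrho)$, $z\in Z$, are disjoint. For each $a\in Z\cup\Gamma$, any two of the segments $[a,z]$, $z\in Z$, meet only in $a$. By compactness, there is thus $\tau\in(0,\varrho/2)$ such that
\begin{equation}\label{eq:seg}
 a\in Z\cup\Gamma,\ \ |y-a|\ge\varrho\quad\Longrightarrow\quad
 \dist(y,[a,z])\le2\tau\ \text{ for at most one }z\in Z .
\end{equation}
Draw $z_1,\dots,z_n$ uniformly from $Z$ and $\gamma$ uniformly from $\Gamma$, all independently. Put $z_0:=0$ and $z_{n+1}:=\gamma$. Let $U_i$ be the closed $2\tau$-neighborhood of $[z_{i-1},z_i]$.

\emph{The function $\psi$.} For each segment, fix a smooth cut-off $\zeta_i$ that equals $1$ on its closed $\tau$-neighborhood and is supported in $U_i$. Let $\Phi_i$ be the time-one flow of the vector field $\zeta_i(y)(z_{i-1}-z_i)$. This diffeomorphism depends only on $(z_{i-1},z_i)$, is the identity outside $U_i$, and translates $B(z_i,\tau)$ onto $B(z_{i-1},\tau)$. Let $\Sigma$ be a diffeomorphism, radial about $\gamma$, which is the identity outside $B(\gamma,2w)$ and satisfies $\Sigma(y)=\gamma+\frac\tau w(y-\gamma)$ on $B(\gamma,w)$. Then
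\[
 \Phi:=\Phi_1\circ\dots\circ\Phi_{n+1}\circ\Sigma
\]
is a diffeomorphism. It is the identity outside $B(0,7/8)$, and $\Phi(y)=\frac\tau w(y-\gamma)$ on $B(\gamma,w)$. Let $h$ be smooth, with $h=0$ on $[0,\tau/2]$, $h'>0$ on $(\tau/2,2)$, and $h=1$ on $[2,\infty)$. Put $\psi:=h(|\Phi|)$. Since $\Phi$ maps $B(0,1)\setminus B(\gamma,w/2)$ onto $B(0,1)\setminus B(0,\tau/2)$, properties (i) and (ii) follow.

\emph{Property (iii).} For $1\le s\le n$, define the closed set
\[
 H_s:=B(\gamma,2w)\cup U_{s+1}\cup\dots\cup U_{n+1}.
\]
It depends only on $z_s,\dots,z_n$ and $\gamma$. Near any point outside $H_s$, we have $\Phi=\Phi_1\circ\dots\circ\Phi_s$, so that $\psi$ is determined there by $z_1,\dots,z_s$.

Fix $y\in\R^m$. We have $y\in B(\gamma,2w)$ with probability at most $1/N$. For $s<i\le n$, we have $|y-z_i|<\varrho$ with probability at most $1/K$. Conditioning on $z_i$ and using \eqref{eq:seg} thus gives $\prob\{y\in U_i\}\le2/K$. Likewise, conditioning on $\gamma$ gives $\prob\{y\in U_{n+1}\setminus B(\gamma,2w)\}\le1/K$. Together,
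\begin{equation}\label{eq:Hs}
 \prob\{y\in H_s\}\le1/N+2n/K=2/N .
\end{equation}

Let $E_s$ be the event that $y_i\notin H_i$ for all $i\le s$. By induction, two outcomes in $E_{s-1}$ with the same $z_1,\dots,z_{s-1}$ produce the same first $s-1$ points and answers, and hence the same $y_s$. So there is a function $\hat y$ such that $y_s=\hat y(z_1,\dots,z_{s-1})$ on $E_{s-1}$. The point $\hat y(z_1,\dots,z_{s-1})$ is independent of $H_s$. Therefore, \eqref{eq:Hs} gives
\[
 \prob\{E_{s-1}\setminus E_s\}\le\prob\{\hat y(z_1,\dots,z_{s-1})\in H_s\}\le2/N .
\]
Thus $\prob\{E_n\}\ge1-2n/N$, and on $E_n$ no $y_s$ lies in $B(\gamma,w)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:trap}}\label{app:trap}

\begin{proof}
We show by induction that $p_i$ is an interior point of $R_i$ and that
\begin{equation}\label{eq:inv}
 f(y)+\eta_i|y-p_i|\ge f(p_i)\qquad\text{for all }y\in\partial R_i .
\end{equation}
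For $i=0$, this is the assumption. If $q$ is accepted in step $i$, then $q\notin\partial R_i$ by \eqref{eq:inv}. So $p_{i+1}$ is an interior point of $R_i$ in any case. Its distance from the new face of $R_{i+1}$ is at least $s_i/6$, so it is also an interior point of $R_{i+1}$.

By the triangle inequality and the choice of $p_{i+1}$, every $y$ satisfies
\[
 f(y)+\eta_i|y-p_{i+1}|-f(p_{i+1})\ \ge\ f(y)+\eta_i|y-p_i|-\min\{f(p_i),\,f(q)+\eta_i|q-p_i|\}.
\]
For $y\in\partial R_i$, the right-hand side is non-negative by \eqref{eq:inv}. For $y\in S_i$, it is at least $-\omega_i\eps s_i/6$, by the choice of $q$ and the accuracy of $\hat f$. On the new face, this deficit is compensated by $(\eta_{i+1}-\eta_i)|y-p_{i+1}|\ge\omega_i\eps s_i/6$. This proves \eqref{eq:inv} for $i+1$.

Now let $z$ minimize $f+3\eps|\cdot-p_J|$ over $R_J$. Since $\eta_J\le2\eps$, \eqref{eq:inv} shows that this function is strictly larger on $\partial R_J$ than at $p_J$. So $z$ is an interior point. Fermat's rule and the sum rule for locally Lipschitz functions \citep[Theorem~10.1 and Exercise~10.10]{RW} give $0\in\partial f(z)+B(0,3\eps)$. Finally, $R_J$ has diameter at most $\sqrt d\,s_J$.
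\end{proof}

\section{Proof of Theorem~\ref{thm:kl}, Parts (i) and (ii)}\label{app:kl}

The loss has two basins, one for the odd levels and one for the even levels. Each level is a shallow funnel, which can be left downwards only in a hidden direction.

\begin{proof}
\emph{Step 1: Construction.} Fix a unit vector $e_*$. For integers $t_1<t_2<\dots$, put $N_k:=2^{k+1}t_k$, $T_k:=N_1+\dots+N_k$, and $\sigma_k:=c_dN_k^{-1/m}$. If $c_d>0$ is small enough, the hemisphere $\{|e|=1,\ \langle e,e_*\rangle\le0\}$ contains a set $\Gamma_k$ of $N_k$ vectors with mutual distances greater than $16\sigma_k$. Put $a_k:=\sigma_k^{1/\alpha}$ and $l_k:=a_k/\sigma_k$. All three of $\sigma_k,a_k,l_k$ tend to zero as $t_k\to\infty$, and $a_kt_k^{1/(\alpha m)}$ does not depend on $t_k$. So we can choose the $t_k$ successively such that
\[
 \sigma_k\le\tfrac18,\qquad 6l_k\le1,\qquad a_k\ge k\,\delta_{t_k}t_k^{-1/(\alpha m)},
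\]
and, for $k\ge2$,
\[
 \sigma_k<\sigma_{k-1}/2,\qquad 6l_k\le a_{k-1},\qquad a_k\le b_{T_{k-1}} .
\]
Then $a_1\le1/48$, and both $a_k$ and $l_k$ decrease at least by the factor $48$ in each step.

Draw $e_k$ uniformly from $\Gamma_k$, independently. Put $p_1:=-3e_*$, $p_2:=3e_*$, and $p_{k+2}:=p_k+l_ke_k$. Define the \emph{pieces of level $k$} by
\begin{align*}
 P_k(x)&:=a_k+\max\{\sigma_k|x-p_k|,\ |x-p_k|-4l_k\},\\
 W_k(x)&:=\min_{s\in[0,1]}\bigl\{(1-s)a_k+sa_{k+2}+|x-p_k-sl_ke_k|\bigr\},
\end{align*}
and put $f:=\inf_k\min\{P_k,W_k\}$. Each piece is positive, convex, and $1$-Lipschitz. For $j\ge k$ of the same parity, the segment $[p_j,p_{j+2}]$ lies in $B(p_k,2l_k)$, and therefore
\begin{equation}\label{eq:far}
 \min\{P_j(x),W_j(x)\}\ge|x-p_k|-6l_k .
\end{equation}
So $f$ is $1$-Lipschitz and coercive.

Along either parity, the points $p_k$ converge to a limit $p_\infty$, and the pieces converge locally uniformly to $|\cdot-p_\infty|$. Thus $f(p_\infty)=0$. For $x\ne p_\infty$ and large $k$, we have $P_k(x)\le|x-p_\infty|+a_k-2l_k<|x-p_\infty|$. Hence, away from the two limits, $f$ is locally the minimum of finitely many pieces, and it is positive.

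\emph{Step 2: The KL inequality.} By continuity, it suffices to verify \eqref{eq:kl} for a regular subgradient $v$ at a point $x$ with $f(x)>0$. Such a vector is a subgradient of every piece that is active at $x$.

Let $P_k$ be active and $x\ne p_k$. If the second term of the maximum is strictly larger, then $|v|=1$. Otherwise, $|x-p_k|\le5l_k$, so that $f(x)\le6a_k$ and $|v|\ge\sigma_k\ge f(x)^\alpha/6$.

Let $W_k$ be active and $x\ne p_{k+2}$. Off the segment $[p_k,p_{k+2}]$, we have $|v|=1$. On the segment, $W_k$ is affine, is at most $a_k$, and decreases towards $p_{k+2}$ with slope at least $\sigma_k/2$. So $|v|\ge f(x)^\alpha/2$.

In the remaining case, $x=p_j$ and $f(x)=a_j$ for some $j$. Then $W_j$ is active too, and the previous case applies. Hence $f\in\mathcal K_\alpha(1,1/6)$.

\emph{Step 3: The hidden cones.} Fix $k$ and write $z:=x-p_k$. The pieces that depend on $e_k$ are $W_k$ and those of the later levels of the same parity. Let $D_k$ be their infimum. By \eqref{eq:far} and $6l_{k+2}\le a_k=\sigma_kl_k$,
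\[
 D_k(x)\ge a_k+\min_{0\le\lambda\le l_k}\bigl\{|z-\lambda e_k|-2\sigma_k\lambda\bigr\}.
\]
In particular, $D_k(p_k)\ge a_k$. The minimum on the right is greater than $|z|-4l_k$. So $D_k(x)\le P_k(x)$ implies $|z-\lambda e_k|\le\sigma_k|z|+2\sigma_k\lambda$ for some $\lambda\ge0$. This gives $\lambda\le\frac32|z|$, and then $|z-\lambda e_k|\le4\sigma_k|z|$. Consequently, with
\[
 H_k:=\Bigl\{x\ne p_k:\ \Bigl|\frac{x-p_k}{|x-p_k|}-e_k\Bigr|\le8\sigma_k\Bigr\},
\]
we have
\begin{equation}\label{eq:cone}
 D_k(x)>P_k(x)\qquad\text{for all }x\notin H_k\cup\{p_k\}.
\end{equation}
In particular, $H_k$ contains $p_{k+2},p_{k+4},\dots$ and their limit. Let $p'\in\{p_1,p_2\}$ be the point whose parity differs from that of $k$. The earlier pieces of the parity of $k$ are at least $a_k$. So \eqref{eq:far} and \eqref{eq:cone} give
\begin{equation}\label{eq:val}
 x\notin H_k\ \text{ and }\ |x-p'|\ge2\quad\Longrightarrow\quad f(x)\ge a_k .
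\end{equation}

\emph{Step 4: The oracle.} Put $r_k:=4l_k/(1-\sigma_k)$. Near every $x\notin H_k$ with $0<|z|\le r_k$, we have $f=P_k$. Indeed, $P_k(x)=a_k+\sigma_k|z|\le6a_k$. This is less than $D_k(x)$, and less than $W_{k-2}(x)\ge a_k+\frac12\sigma_{k-2}|z|$ if $k\ge3$. All other pieces exceed $6a_k$ at $x$. Approaching $p_k$ from the direction $e_*$, we conclude that $\sigma_ke_*\in\partial f(p_k)$.

The oracle returns $f(x)$ and the following subgradient: $\sigma_ke_*$ at $p_k$, zero at the two minimizers, and the lexicographically smallest element of $\partial f(x)$ elsewhere. It is measurable, since away from the minimizers $f$ is locally semi-algebraic and depends locally on only finitely many $e_j$.

\emph{Step 5: Proof of (ii).} Condition on the seed and on all $e_j$ with $j\ne k$. By \eqref{eq:cone} and the choice of the oracle, the answer at a point $x$ is the same for all $e_k$ with $x\notin H_k$. So the algorithm follows a fixed sequence of points until it enters $H_k$. Each point lies in $H_k$ for at most one $e_k\in\Gamma_k$. Hence the probability that $H_k$ contains one of the first $t_k$ query points or iterates is at most $2t_k/N_k=2^{-k}$. By the Borel--Cantelli lemma, almost surely, $x_s\notin H_k$ for all large $k$ and all $s\le t_k$. In particular, no iterate is a minimizer.

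If the iterates converge, they eventually keep distance at least $2$ from $p_1$ or from $p_2$. For all large $k$ of the other parity, \eqref{eq:val} and $a_k\to0$ then give
\[
 \min_{s\le t_k}f(x_s)\ge a_k\ge k\,\delta_{t_k}t_k^{-1/(\alpha m)} .
\]

\emph{Step 6: Proof of (i).} In phase $k$, the algorithm knows $p_k$ and $p_{k+1}$. It evaluates $f$ at $p_k+l_ke$ for all $e\in\Gamma_k$. The value is at most $a_{k+2}$ for $e=e_k$, and it is at least $a_k$ otherwise, by \eqref{eq:val}. So $p_{k+2}$ is known at time $T_k$. Throughout the phase, the iterate is $p_{k+1}$, and $f(p_{k+1})\le a_{k+1}\le b_{T_k}\le b_t$.
\end{proof}

\begin{remark}
With the parametrization of Remark~\ref{rem:param}, this family satisfies all assumptions of \citet{SO} on the loss. Joint continuity is clear from the construction. Outer semi-continuity of $(x,\theta)\mapsto\partial_x\ell(x,\theta)$ holds away from the minimizers, where the loss locally does not depend on $\theta$. At a minimizer, the subdifferential is the whole unit ball: by Step~4, it contains all limits of the subgradients of $P_k$ on $\{|z|=r_k\}\setminus H_k$. As all losses are $1$-Lipschitz, outer semi-continuity holds there too.
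\end{remark}

\end{document}
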